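# Instrument Learning Faster than Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear instrumental variable (IV) regression when a high-dimensional instrument acts through $d$ latent features. Existing guarantees for learned instruments add the first-stage regression error $\xi$ to the final error. We show that the true cost is much smaller. If the first stage has Sobolev smoothness $r>1+d/2$ in the latent features, then $O(\log n)$ calls to a black-box regression algorithm, followed by clustering, give projected error

$$n^{-r/(2r+d)}+\xi^{2r/(d+2)}.$$

We prove a matching lower bound. For $\beta$-Hölder features of a $D$-dimensional instrument, the rate attainable with known features persists whenever $D/\beta\le 2r-2$. This threshold is sharp in sufficiently ill-posed models.

## 1 Introduction

IV regression estimates the effect of a treatment $x$ on an outcome $y$ from confounded data. Given an instrument $z$, the target $f_0$ solves

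$$\mathbb E(y-f_0(x)\mid z)=0. \tag{1}$$

When $z$ is high-dimensional, one hopes that it affects $x$ only through a few features $\Phi(z)$, and that a flexible learner can find them.

Wang, Zhou and Zhu [1] gave a black-box method for this task. They draw random functions $f_j$ from a Gaussian process (GP), regress each $f_j(x)$ on $z$, and build a kernel from the fitted functions. Their error bound is a second-stage rate plus the regression error $\xi$. In their running example, $\Phi$ is a $\beta$-Hölder map on $\mathbb R^D$, and $\xi$ contains the feature-learning rate $n^{-\beta/(2\beta+D)}$. This term dominates unless $D$ is small. First-stage terms of the same kind appear in the analyses of adversarial, deep-feature and kernel estimators [2–5].

We ask whether IV regression has to pay the feature-learning rate. It does not. The method of [1] uses the *span* of the fitted functions, but their kernel also defines a *distance* between instruments. Grouping instruments by this distance locates $\Phi(z)$ up to some resolution $h$. We show that using the groups as instruments costs only $h^r$, where $r$ is the latent smoothness. Smoothness therefore compensates for inaccurate features.

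For instance, take the example of [1] with one latent feature, $r=4$, $\beta=2$ and $D=10$. Up to logarithms, the projected errors are as follows.

| Method | Rate |
|---|---|
| Bound of [1], with their neural network oracle | $n^{-1/7}$ |
| Theorem 5.1, with the same oracle | $n^{-8/21}$ |
| Theorem 5.2, using the Hölder class | $n^{-4/9}$ |
| Minimax rate when $\Phi$ is known | $n^{-4/9}$ |

Section 2 gives the setup. Section 3 reduces IV regression to finding a partition of the instrument space, and Section 4 shows how to learn one. Section 5 contains the main upper and lower bounds, and Section 6 discusses related work. Proofs are in the appendix.

## 2 Notations and Setup

**Notations.** We write $Ef=\mathbb E(f(x)\mid z=\cdot)$. The norm $\|\cdot\|_2$ is the $L_2$ norm under the relevant data marginal, and $H^r$ is the $L_2$-Sobolev space. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O_p$, depend only on fixed model parameters and on the failure probability $\delta$. They never depend on $\xi$ or on sample sizes. Throughout, $n$ is sufficiently large.

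**Problem Setup.** We work in the "kernel scheme" of [1].

**Assumption 2.1 (NPIV).** (i) $\mathcal H$ is a separable reproducing kernel Hilbert space (RKHS) with measurable kernel $k_x\le1$. Equation (1) holds for some $f_0$ in its unit ball $\mathcal H_1$, and $|y|\le1$. (ii) We observe independent i.i.d. samples $\mathcal D_1=\{(\tilde z_i,\tilde x_i)\}_{i\le n_1}$ and $\mathcal D_2=\{(z_i,x_i,y_i)\}_{i\le n}$, with $n_1\ge n$.

Let the latent space $\bar{\mathcal Z}$ be the flat torus $\mathbb T^d$ or the closure of a bounded Lipschitz domain in $\mathbb R^d$. Fix $r>1+d/2$ and $L\ge1$.

**Assumption 2.2 (latent features).** There are unknown measurable maps $\Phi:\mathcal Z\to\bar{\mathcal Z}$ and $\mu:\bar{\mathcal Z}\to\mathcal H_1$ with $\mathbb E(k_x(x,\cdot)\mid z)=\mu(\Phi(z))$. Writing $\bar Ef(t)=\langle f,\mu(t)\rangle_{\mathcal H}$, we have:

1. $\Phi(z)$ has a density with values in $[1/L,L]$.
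2. $\|\bar Ef\|_{H^r}\le L\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.
3. $L^{-1}|t-t'|\le\|\mu(t)-\mu(t')\|_{\mathcal H}\le L|t-t'|$ for all $t,t'$.

Thus $Ef=(\bar Ef)\circ\Phi$. The last condition says that the features are informative: changing them changes the law of the treatment. Nothing else is assumed about $\mathcal Z$ or the law of $z$.

**Example 2.1.** In [1, Examples 3.1 and 4.1], the latent RKHS $\bar{\mathcal I}=\bar E\mathcal H$ is a Matérn space of order $\beta_2$. It is equivalent to $H^r$ with $r=\beta_2+d/2$, which gives condition 2. Moreover,

$$\|\mu(t)-\mu(t')\|_{\mathcal H}=\sup\{\bar g(t)-\bar g(t'):\|\bar g\|_{\bar{\mathcal I}}\le1\}.$$

For $\beta_2>1$, Sobolev embedding gives the upper bound in condition 3. Coordinate functions, or sines and cosines on the torus, give the lower bound. So that example is covered when $\beta_2>1$ and the latent density is bounded above and below.

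Our black-box assumption is the form in which [1, Assumption 4.2] is used there.

**Assumption 2.3 (regression oracle).** For $f\sim\mathcal{GP}(0,k_x)$ independent of the data, $\hat g=\mathsf{Regress}(\{(\tilde z_i,f(\tilde x_i))\})$ satisfies $\mathbb E\|\hat g-Ef\|_2^2\le\xi^2$.

We mainly bound the projected error $\|E(\hat f-f_0)\|_2$. To bound $\|\hat f-f_0\|_2$ as well, we use

$$\|f\|_2\le L\|Ef\|_2^{\theta}\,\|f\|_{\mathcal H}^{1-\theta}\quad\text{for all }f\in\mathcal H, \tag{2}$$

with $\theta\in(0,1]$. Under polynomial eigendecay, (2) follows from the usual link condition [1, Assumption E.1] by optimizing the truncation level.

## 3 From Instruments to Partitions

Let $\mathcal P$ be a finite measurable partition of $\mathcal Z$. Write $A(z)$ for the cell containing $z$, and $\Pi$ for conditional expectation given the cell.

**Definition 3.1.** $\mathcal P$ has *resolution $h$* if there are points $t_A\in\bar{\mathcal Z}$, one for each cell, such that $P(|\Phi(z)-t_{A(z)}|>h)\le h^d$.

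The points $t_A$ need not be known. A fraction $h^d$ of the instruments may be assigned arbitrarily.

**Proposition 3.1** (proof in Appendix A.1). *Under Assumption 2.2, if $\mathcal P$ has resolution $h$, then*

$$\|Ef\|_2\le2\|\Pi Ef\|_2+Ch^r\|f\|_{\mathcal H}\quad\text{for all }f\in\mathcal H.$$

Piecewise constant functions approximate $Ef$ only to order $h$. The proposition has $h^r$ because it only asks them to capture a constant fraction of $Ef$. A function that escapes them must oscillate at scale $h$, and smoothness then forces it to be small.

Now take $n'$ observations independent of $\mathcal P$, of which $n_A$ lie in $A$. Two-stage least squares with cell indicators as instruments has the objective

$$\hat\ell(f)=\sum_{A:\,n_A>0}\frac{n_A}{n'}\Big(\frac1{n_A}\sum_{z_i\in A}(y_i-f(x_i))\Big)^2. \tag{3}$$

**Lemma 3.2** (proof in Appendix A.2). *Under Assumption 2.1,*

$$\mathbb E\sup_{f\in\mathcal H_1}\big(\hat\ell(f)^{1/2}-\|\Pi E(f-f_0)\|_2\big)^2\le16|\mathcal P|/n'.$$

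Define the Anderson–Rubin-type set $\mathcal C_\delta=\{f\in\mathcal H_1:\hat\ell(f)\le16|\mathcal P|/(\delta n')\}$. By Markov's inequality, with probability at least $1-\delta$ it contains $f_0$, and hence every minimizer of (3) over $\mathcal H_1$. On the same event, if $\mathcal P$ has resolution $h$, Proposition 3.1 gives

$$\sup_{f\in\mathcal C_\delta}\|E(f-f_0)\|_2\lesssim\sqrt{|\mathcal P|/n'}+h^r. \tag{4}$$

It remains to learn a partition with few cells and fine resolution.

## 4 Black-Box Partition Learning

We will cluster a learned representation $G$, which maps $\mathcal Z$ into a Hilbert space.

**Definition 4.1.** $G$ is *$(u,\pi)$-faithful* if there is a set $S$ with $P(z\notin S)\le\pi$ such that, for all $z,z'\in S$,

$$\tfrac1{2L}|\Phi(z)-\Phi(z')|-u\le\|G(z)-G(z')\|\le2L|\Phi(z)-\Phi(z')|+u.$$

For $\rho\ge n^{-1/(2r+d)}$, the procedure $\mathsf{Cluster}(G,\rho)$ has three steps.

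1. Take the first $N=\lceil\rho^{-d}\log^2n\rceil$ instruments in $\mathcal D_2$ as *anchors*. For large $n$, we have $N\le n/2$.
2. Choose as *centres* a maximal set of anchors whose images under $G$ are pairwise more than $\rho$ apart.
3. Assign each $z$ to the centre whose image is nearest to $G(z)$, breaking ties by index.

**Lemma 4.1** (proof in Appendix B.1). *Fix $G$, and let $\mathcal P=\mathsf{Cluster}(G,\rho)$. Under Assumption 2.2:*

*(i) If $G$ is $(h,C_0h^d)$-faithful for some $h\ge\rho$, then with probability $1-o(1)$, $\mathcal P$ has resolution $Ch$. Here $C$ may depend on $C_0$.*

*(ii) If $G$ is $(\rho/2,\pi)$-faithful, then $\mathbb E|\mathcal P|\le C(1+\rho^{-d})+N\pi$.*

Let $\hat g_1,\ldots,\hat g_m$ be the oracle's outputs on independent GP draws, and put $\hat G=m^{-1/2}(\hat g_1,\ldots,\hat g_m)$. Apart from truncation, $\langle\hat G(z),\hat G(z')\rangle$ is the learned kernel of [1]. That work takes $m$ polynomial in the sample size. Logarithmically many draws suffice to preserve distances.

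**Proposition 4.2** (proof in Appendix B.2). *Let $m=\lceil9d\log n\rceil$. Under Assumptions 2.1–2.3, with probability at least $1-\delta$, the map $\hat G$ is $(u,\,C(\xi^2+n^{-2})/u^2)$-faithful for every $u\ge8L/n$.*

More is possible if $\Phi$ belongs to a known class $\mathcal F$. Let $M(h)$ be the least number of maps $\mathcal Z\to\bar{\mathcal Z}$ that cover $\mathcal F$ within uniform distance $h$.

**Proposition 4.3** (proof in Appendix B.3). *Suppose Assumptions 2.1–2.2 hold, $\Phi\in\mathcal F$, and*

$$n^{-1/(2r+d)}\le h\le1,\qquad\log M(h)\le n_1h^{d+2}. \tag{5}$$

*From $\mathcal D_1$ one can construct a map that is $(36Lh,\,Ch^d)$-faithful with probability at least $1-\delta$.*

The construction uses the disagreement-based regression of Amortila, Cao and Krishnamurthy [15]. It controls how often the error exceeds a multiple of $h$, and ignores smaller errors. It searches over the cover, so it is not computationally efficient in general.

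## 5 Results for IV Regression

**Algorithm 1: IV regression with clustered instruments.**

1. Draw $f_1,\ldots,f_m\sim\mathcal{GP}(0,k_x)$, with $m=\lceil9d\log n\rceil$.
2. Set $\hat g_j=\mathsf{Regress}(\{(\tilde z_i,f_j(\tilde x_i))\})$ and form $\hat G$.
3. Set $\mathcal P=\mathsf{Cluster}(\hat G,n^{-1/(2r+d)})$.
4. Return a minimizer $\hat f$ of (3) over $\mathcal H_1$, using the observations of $\mathcal D_2$ that are not anchors.

The last step is a norm-constrained kernel least squares problem. The algorithm does not need to know $\xi$.

### 5.1 Upper Bounds

**Theorem 5.1** (proof in Appendix C.1). *Under Assumptions 2.1–2.3, let*

$$h=\max\{n^{-1/(2r+d)},\ \xi^{2/(d+2)}\}.$$

*Algorithm 1 satisfies*

$$\|E(\hat f-f_0)\|_2=O_p(h^r)=O_p\big(n^{-\frac r{2r+d}}+\xi^{\frac{2r}{d+2}}\big).$$

*Under (2), it also satisfies $\|\hat f-f_0\|_2=O_p(h^{r\theta})$. With $\delta$ fixed, both bounds hold uniformly over $\mathcal C_\delta$, which covers $f_0$ with probability at least $1-\delta$ whatever the oracle returns.*

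The exponent $2r/(d+2)$ exceeds one and grows with the smoothness. The corresponding exponent in [1, Proposition 5.1] is one. The improvement uses Assumption 2.2, which holds in their running example but is not required by their general result.

An oracle with $\xi\lesssim n^{-(d+2)/(4r+2d)}$ is already as good as knowing $\Phi$. If Assumption 2.2 holds for every $r$, then *any* polynomial oracle rate gives projected error $n^{-1/2+\epsilon}$, for each $\epsilon>0$. This applies, for example, when $x$ equals $\Phi(z)$ plus independent Gaussian noise and $k_x$ is a Gaussian kernel.

**Theorem 5.2** (proof in Appendix C.1). *Under the conditions of Proposition 4.3, there is an estimator with the guarantees of Theorem 5.1 for the value of $h$ in (5).*

For a class of $M$ feature maps, the projected rate is $n^{-r/(2r+d)}+(\log M/n_1)^{r/(d+2)}$. For linear features of a $D$-dimensional instrument, with polynomially bounded inputs and coefficients, $\log M(h)\lesssim D\log n$. When $n_1=n$, learning such features has no cost in rate up to $D\asymp n^{(2r-2)/(2r+d)}/\log n$.

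### 5.2 Lower Bounds

We use a deconvolution model. Fix $0<a<r-d/2$, and take $\mathcal X=\bar{\mathcal Z}=\mathbb T^d$. Let $\mathcal H=H^{r-a}$, with its norm scaled so that $k_x\le1$. Let $q$ have Fourier coefficients

$$\hat q(0)=1,\qquad\hat q(k)=\tfrac12(1+4\pi^2|k|^2)^{-a/2}\quad(k\ne0).$$

This is an equal mixture of the uniform density and a periodized Bessel kernel [19, Ch. V], so it is a density with $q\ge1/2$. Given $z$, let $x$ have density $q(\cdot-\Phi(z))$.

Here $\bar Ef=q*f$, so $\bar E\mathcal H=H^r$ with equivalent norms, as in Example 2.1. By interpolation, (2) holds with $\theta=(r-a)/r$. We take $L$ to be a sufficiently large constant.

Call a family of distributions in this model *$h$-hard* if its members satisfy Assumptions 2.1–2.2 and every estimator has

$$\sup_PP\big(\|E(\hat f-f_0)\|_2\ge ch^r\big)\ge c,\qquad\sup_PP\big(\|\hat f-f_0\|_2\ge ch^{r\theta}\big)\ge c.$$

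**Theorem 5.3** (proof in Appendix C.2).

*(i) Let $Cn_1^{-(2r-d)/(4r)}\le\xi\le1$. There is a family that is $\max\{n^{-1/(2r+d)},\xi^{2/(d+2)}\}$-hard, and one fixed regression algorithm that satisfies Assumption 2.3 for all of its members.*

*(ii) Let $a>1+d/2$ and $16\le M\le e^{n_1}$. There is a family with $M+1$ possible feature maps that is $\max\{n^{-1/(2r+d)},(\log M/n_1)^{1/(d+2)}\}$-hard.*

Since the regression algorithm is fixed, part (i) covers estimators that call it any number of times on any targets. The lower limit on $\xi$ is the usual rate for regressing a GP draw with $\Phi$ known. Thus Theorem 5.1, and Theorem 5.2 for finite classes, are optimal up to constants in both norms.

The exponent has a simple explanation. Scrambling the features inside a cube of side $h$ adds $h^d\cdot h^2$ to the squared regression error. It also hides a Sobolev bump of norm $h^r$.

**Remark 5.1 (the span is not enough).** Take $z=\Phi(z)$ uniform on $\mathbb T^d$, and the series oracle of Appendix C.2. Delete one frequency pair $\pm k$ with $|k|^{-r}\asymp\xi$. The oracle's error remains $O(\xi)$, but all its outputs are orthogonal to $c|k|^{-r}\cos(2\pi k\cdot z)$. This function equals $Ef_*$ for some $f_*\in\mathcal H_1$. Moment conditions from the span of the outputs cannot distinguish $f_*$ from $-f_*$, although their projected distance is of order $\xi$.

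### 5.3 Hölder Features

Let $\mathcal Z=[0,1]^D$ with $D\ge d$, and let $\mathcal F$ consist of the feature maps with $C^\beta$ norm at most $L$. On the torus, these are $\mathbb R^d$-valued maps reduced modulo one. Put $\kappa=D/\beta$ and $n_1=n$.

**Theorem 5.4** (proof in Appendix C.3).

*(i) Under Assumptions 2.1–2.2 with $\Phi\in\mathcal F$, the guarantees of Theorem 5.1 are attainable with*

$$h=n^{-1/(d+\max\{2r,\ 2+\kappa\})}.$$

*(ii) In the deconvolution model, let $a>d+1$ and $\kappa_*=2r+2a-2d-4$. For each $\epsilon\in(0,1)$, the family with $\Phi\in\mathcal F$ is $h$-hard for*

$$h=n^{-1/(d+\max\{2r,\ 2+\min\{\kappa,\kappa_*\}-\epsilon\})}.$$

The condition $a>d+1$ is equivalent to $\kappa_*>2r-2$. In this model, therefore, **the known-feature rate is attainable if and only if $D/\beta\le2r-2$.** For $2r-2\le\kappa\le\kappa_*$, the minimax exponent of the projected error is $r/(d+2+\kappa)$. This is strictly larger than the feature-learning exponent $1/(2+\kappa)$.

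For $\kappa>\kappa_*$ our Hölder bounds do not match, and we leave the exponent open. As in [1], the law of $z$ is unrestricted, and the lower bound uses this freedom.

## 6 Related Work

**Learned First Stages.** The closest work is [1], from which we take the latent model, the oracle and the first two steps of Algorithm 1. The bound of [2] contains the critical radius of the first-stage class. Kim et al. [3] obtain optimal rates with balanced samples under a maximal smoothness condition, and their bound deteriorates as the first stage becomes harder. The kernel results [4, 5] require a sufficiently large first-stage sample, and the flow-based result [6] prescribes auxiliary sample sizes. The classical lower bound [7] does not account for an unknown $\Phi$. We know of no earlier result that gives the exponent $2r/(d+2)$ or the threshold $D/\beta=2r-2$.

**Inaccurate Instruments.** In finite-dimensional linear IV, learned instruments need not converge quickly to give root-$n$ estimates [9]. For prescribed sieves, Chen and Christensen [8] require a relative approximation condition on the instrument space, which is close in spirit to Proposition 3.1. Jackknife methods handle many weak discrete instruments without a consistent first stage [10]. By contrast, when predicted features serve as regressors, their error enters the bounds additively [11].

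**Techniques.** Proposition 3.1 is a sampling inequality in the tradition of [12, 13], adapted to cell averages with misassigned mass. Proposition 4.2 uses the Johnson–Lindenstrauss argument, as in random projections of manifolds [14]. The selection step of Proposition 4.3 adapts [15] to Hilbert-valued labels and approximately uniform misspecification. Fixing an oracle's accuracy in a lower bound follows the structure-agnostic view of [16]. The Hölder lower bound combines mixtures over cells [17] with moment matching [18].

---

# Appendix

## A Deferred Proofs: Partitions

### A.1 Proof for Proposition 3.1

Write $\bar g=\bar Ef$ and $g=\bar g\circ\Phi$. If $\bar{\mathcal Z}$ is a domain, extend $\bar g$ to $\mathbb R^d$ by Stein's operator, which is bounded on $L_2$ and $H^r$ simultaneously ([19, Ch. VI] and interpolation). In either case, $\|\bar g\|_{L_2(dt)}\asymp\|g\|_2$. Let $\psi$ be the Fourier transform of $\bar g$. On the torus, integrals over frequencies are sums.

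Put $\omega(t)=\sup_{|s|\le1}|\bar g(t+hs)-\bar g(t)|$. Since $\Pi$ is an orthogonal projection,

$$\|g-\Pi g\|_2^2\le\mathbb E|\bar g(\Phi(z))-\bar g(t_{A(z)})|^2\le L\int\omega^2\,dt+4h^d\|\bar g\|_\infty^2. \tag{6}$$

Fix a smooth, compactly supported $\chi$ equal to one on the unit ball. Sobolev embedding in the variable $s$, followed by Plancherel's identity in $t$, gives

$$\begin{aligned}
\int\omega^2\,dt&\lesssim\int\big\|\chi(s)\big(\bar g(t+hs)-\bar g(t)\big)\big\|_{H^r(ds)}^2\,dt\\
&=\int|\psi(\zeta)|^2\big\|\chi(s)(e^{2\pi ih\zeta\cdot s}-1)\big\|_{H^r(ds)}^2\,d\zeta\\
&\lesssim\int|\psi(\zeta)|^2\big(|h\zeta|^2+|h\zeta|^{2r}\big)\,d\zeta.
\end{aligned}$$

For $\lambda\ge1$, set $I_\lambda=\int|\psi(\zeta)|^2(1+|\lambda h\zeta|^{2r})\,d\zeta$. We have $v^2+v^{2r}\le2\lambda^{-2}(1+(\lambda v)^{2r})$ for $v\ge0$, so $\int\omega^2\lesssim\lambda^{-2}I_\lambda$. If $\lambda h\le1$, Cauchy–Schwarz also gives

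$$\|\bar g\|_\infty^2\le I_\lambda\int(1+|\lambda h\zeta|^{2r})^{-1}d\zeta\lesssim(\lambda h)^{-d}I_\lambda.$$

Substituting into (6), for some $C_1\ge1$ independent of $\lambda$,

$$\|g-\Pi g\|_2^2\le C_1\lambda^{-1}\big(\|g\|_2^2+(\lambda h)^{2r}\|f\|_{\mathcal H}^2\big).$$

Take $\lambda=4C_1$. Then $\|g\|_2\le\|\Pi g\|_2+\frac12\|g\|_2+Ch^r\|f\|_{\mathcal H}$, which proves the claim when $\lambda h\le1$. Otherwise $h$ is bounded below, and the claim follows from $\|Ef\|_2\le\|f\|_{\mathcal H}$. ∎

### A.2 Proof for Lemma 3.2

Let $V=(y,k_x(x,\cdot))\in\mathbb R\oplus\mathcal H$, so $\|V\|^2\le2$. For a cell of mass $p_A>0$, put $v_A=\mathbb E(V\mid z\in A)$ and $\hat p_A=n_A/n'$. Let $\hat v_A$ be the sample mean of $V$ in the cell, or zero if the cell is empty. With $w=(1,-f)$,

$$\hat\ell(f)=\sum_A\langle w,\hat p_A^{1/2}\hat v_A\rangle^2,\qquad\|\Pi E(f-f_0)\|_2^2=\sum_A\langle w,p_A^{1/2}v_A\rangle^2.$$

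Since $\|w\|^2\le2$, the supremum in the lemma is at most

$$2\sum_A\|\hat p_A^{1/2}\hat v_A-p_A^{1/2}v_A\|^2\le4\sum_A\hat p_A\|\hat v_A-v_A\|^2+8\sum_A(\hat p_A^{1/2}-p_A^{1/2})^2.$$

Conditioning on $n_A$ gives $\mathbb E\,\hat p_A\|\hat v_A-v_A\|^2\le2/n'$. Also,

$$\mathbb E(\hat p_A^{1/2}-p_A^{1/2})^2\le\mathbb E(\hat p_A-p_A)^2/p_A\le1/n'.$$

Summing over the cells proves the lemma. ∎

## B Deferred Proofs: Partition Learning

### B.1 Proof for Lemma 4.1

(i) Every latent ball of radius $v\le1$ centred in $\bar{\mathcal Z}$ has probability at least $cv^d$. Choose $C_1$ with $cC_1^d\ge C_0+1$. If $C_1h>1$, the claim follows from the boundedness of $\bar{\mathcal Z}$.

Otherwise, cover $\bar{\mathcal Z}$ by $O(h^{-d})$ such balls of radius $C_1h$. For each ball, the event that $z\in S$ and $\Phi(z)$ lies in the ball has probability at least $h^d\ge\rho^d$. Hence every ball contains the feature of an anchor in $S$, except with probability $O(\rho^{-d}e^{-\log^2n})=o(1)$.

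On this event, each $z\in S$ has an anchor $z'\in S$ with $|\Phi(z)-\Phi(z')|\le2C_1h$. By maximality, some centre has its image within $\rho\le h$ of $G(z')$. So $G(z)$ is within $C_2h$ of the image of its own centre, where $C_2=4LC_1+2$.

Two points of $S$ in the same cell therefore have features within $2L(2C_2+1)h$ of each other. Let $t_A$ be the feature of any point of $A\cap S$, and choose it arbitrarily if that set is empty. As $P(z\notin S)\le C_0h^d$, the partition has resolution $Ch$.

(ii) Centres in $S$ have features at least $\rho/(4L)$ apart, so there are $O(1+\rho^{-d})$ of them. The expected number of anchors outside $S$ is at most $N\pi$. ∎

### B.2 Proof for Proposition 4.2

Let $(e_i)$ be an orthonormal basis of $\mathcal H$. For independent standard normals $\gamma_{ji}$, set $W_j(v)=\sum_i\gamma_{ji}\langle e_i,v\rangle$. We realize the GP draws as $f_j(x)=W_j(k_x(x,\cdot))$. The series converge in mean square, so $Ef_j(z)=W_j(\mu(\Phi(z)))$ almost everywhere.

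Put $W=m^{-1/2}(W_1,\ldots,W_m)$. For each $v$, the variable $\|W(v)\|^2$ has the law of $\|v\|^2\chi_m^2/m$.

Take an $n^{-1}$-net $T$ of $\bar{\mathcal Z}$ with $|T|\lesssim n^d$, and let $[t]$ be a nearest net point to $t$. Chernoff's bound gives $P(\chi_m^2/m\notin[1/4,4])\le2e^{-m/4}$. By a union bound, with probability $1-O(n^{-d/4})$,

$$\tfrac1{2L}|t-t'|\le\|W(\mu(t))-W(\mu(t'))\|\le2L|t-t'|\quad\text{for all }t,t'\in T. \tag{7}$$

Define $e(z)=\|\hat G(z)-W(\mu([\Phi(z)]))\|$. Assumptions 2.2–2.3 give $\mathbb E\|e\|_2^2\le2\xi^2+2L^2n^{-2}$. Thus $\|e\|_2^2\lesssim\xi^2+n^{-2}$ with probability at least $1-\delta/2$.

On both events, take $S=\{e\le u/4\}$. Its complement has probability at most $16\|e\|_2^2/u^2$. For two points of $S$, passing from (7) to $\hat G$ and the unrounded features incurs an additive error of at most $u/2+4L/n\le u$. ∎

### B.3 Proof for Proposition 4.3

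Split $\mathcal D_1$ into halves. Write $V=k_x(x,\cdot)$, $\nu=\mu\circ\Phi$ and $\tau=3Lh$.

**Candidates.** Partition $\bar{\mathcal Z}$ into $O(h^{-d})$ sets of diameter at most $h$. Each map $\phi_j$ in the cover of $\mathcal F$ pulls these back to a partition of $\mathcal Z$. Let $\nu_j(z)$ be the first-half sample mean of $V$ in the cell of $z$, or zero if that cell is empty. Then $\|\nu_j(z)\|\le1$.

Let $*$ index a map within $h$ of $\Phi$, and set $e=(\|\nu_*-\nu\|-\tau)_+$. On each cell of that map, $\nu$ varies by at most $\tau$. So $e$ is bounded by the distance between the sample and population means of the cell. A cell of mass $p$ and sample count $k$ contributes at most $p\,\mathbb E[2/(k+1)]\lesssim1/n_1$ to $\mathbb E\|e\|_2^2$. Hence, with probability at least $1-\delta/2$,

$$\|e\|_2^2\lesssim h^{-d}/n_1\le h^{2r}\le h^{d+2}.$$

Condition on the first half and on this event.

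**Selection.** Following [15], define

$$\Delta_{jk}=\|\nu_j-\nu_k\|,\qquad U_{jk}=\mathbf 1\{\Delta_{jk}\ge4\tau\}\big(\|V-\nu_j\|^2-\|V-\nu_k\|^2\big).$$

Let $\hat U_{jk}$ be the average over the second half, and choose $\hat j\in\arg\min_j\max_k\hat U_{jk}$.

Write $\Delta=\Delta_{j*}$ and $R_j=\mathbb E[\Delta^2\mathbf 1\{\Delta\ge4\tau\}]$. Where $\Delta\ge4\tau$,

$$\mathbb E(U_{j*}\mid z)=\Delta^2+2\langle\nu_j-\nu_*,\nu_*-\nu\rangle\ge\Delta^2-2\Delta(\tau+e)\ge\Delta^2/4-4e^2.$$

Also $|U_{j*}|\le4\Delta\mathbf 1\{\Delta\ge4\tau\}\le8$, so $\mathbb EU_{j*}^2\le16R_j$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,

$$\hat U_{j*}\ge R_j/8-\eta\ \text{ for all }j,\qquad\text{where }\eta=4\|e\|_2^2+\frac{C\log(2M(h)/\delta)}{n_1}\lesssim h^{d+2}.$$

Antisymmetry gives $\max_k\hat U_{*k}\le\eta$. Hence $\hat U_{\hat j*}\le\eta$ and $R_{\hat j}\le16\eta$. It follows that

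$$P(\|\nu_{\hat j}-\nu\|>6\tau)\le P(\Delta_{\hat j*}\ge4\tau)+P(e>\tau)\lesssim\eta/\tau^2\lesssim h^d.$$

By condition 3 of Assumption 2.2, $\nu_{\hat j}$ is $(12\tau,Ch^d)$-faithful. ∎

## C Deferred Proofs: IV Regression

### C.1 Proofs for Theorems 5.1 and 5.2

By Section 3, it suffices to show that $\mathcal P$ has resolution $O_p(h)$ and $O_p(nh^{2r})$ cells. The unprojected bound then follows from (2). Coverage of $\mathcal C_\delta$ uses only Lemma 3.2, applied conditionally on $\mathcal P$.

**Theorem 5.1.** Let $\rho=n^{-1/(2r+d)}$. Since $\xi^2+n^{-2}\le2h^{d+2}$, Proposition 4.2 shows that, with probability at least $1-\delta$, $\hat G$ is both $(h,Ch^d)$-faithful and $(\rho/2,Ch^{d+2}\rho^{-2})$-faithful. Lemma 4.1 gives the required resolution. Since $\rho^{-d}=n\rho^{2r}$, it also gives

$$\mathbb E(|\mathcal P|\mid\hat G)\lesssim n\rho^{2r}\big(1+\min\{1,h^{d+2}\rho^{-2}\}\log^2n\big).$$

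If $h\le\rho\log n$, the parenthesis is at most $1+\rho^d\log^{d+4}n=O(1)$. Otherwise $\rho^{2r}\log^2n\le h^{2r}$. In both cases the right side is $O(nh^{2r})$.

**Theorem 5.2.** Cluster the map of Proposition 4.3 with $\rho=72Lh$, and apply step 4 of Algorithm 1. Lemma 4.1 gives resolution $O_p(h)$ and $O_p(h^{-d}+\log^2n)$ cells. By (5), this count is $O_p(nh^{2r})$. ∎

### C.2 Proof for Theorem 5.3

**Outcomes.** For $\bar g=q*f_0$ with $\|\bar g\|_\infty\le1/4$, let $(x,y)\in\mathbb T^d\times\{-1,1\}$ have conditional density

$$p(x,y\mid z)=\tfrac12\big[q(x-\Phi(z))+y\,\bar g(\Phi(z))\big]. \tag{8}$$

The treatment has the prescribed law, and $\mathbb E(y\mid z)=Ef_0$, so (1) holds. If the latent density is bounded above and below, so is the density of $x$. The two losses are then equivalent to the Lebesgue $L_2$ norms of $q*(\hat f-f_0)$ and $\hat f-f_0$, which do not depend on $\Phi$.

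**Known features.** This step is classical [7]. Fix any feature map with $\Phi(z)$ uniform. For $\Lambda=\lceil n^{1/(2r+d)}\rceil$ and signs $\sigma_k$, set

$$\bar g_\sigma(t)=c\Lambda^{-r-d/2}\sum_{k\in\{\Lambda+1,\ldots,2\Lambda\}^d}\sigma_k\cos(2\pi k\cdot t).$$

For small $c$, these functions are admissible in (8), with $f_0\in\mathcal H_1$. The law of $\mathcal D_1$ does not depend on $\sigma$. The Kullback–Leibler divergence between any two laws of $\mathcal D_2$ is $O(c^2n\Lambda^{-2r})=O(c^2\Lambda^d)$.

The Varshamov–Gilbert bound provides $2^{\Lambda^d/8}$ sign vectors at pairwise Hamming distance at least $\Lambda^d/8$. Their separations in the two losses are of order $\Lambda^{-r}$ and $\Lambda^{-(r-a)}$. For small $c$, Fano's method [20, Theorem 2.5] shows that this family is $n^{-1/(2r+d)}$-hard.

**A bump.** Let $h\le1/4$ and $B=[0,h]^d$. Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with integral zero. Define

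$$\bar g_h(t)=ch^{r-d/2}\varphi(t/h),\qquad q*f_h=\bar g_h.$$

Scaling and interpolation give $\|\bar g_h\|_{H^\gamma}\asymp h^{r-\gamma}$ for each fixed $\gamma\ge0$. For small $c$, the function $f_h\in\mathcal H_1$ is therefore admissible. Its distances from zero in the two losses are of order $h^r$ and $h^{r-a}$. Also,

$$b:=\|\bar g_h\|_\infty\lesssim h^{r-d/2}\le h.$$

To prove $h$-hardness, it suffices to find a prior on $\Phi$ under which the data laws for $f_0=0$ and $f_0=f_h$ are within $1/2$ in total variation. In doing so, we reveal outcomes for all $n_1+n\le2n_1$ observations, which can only help the estimator.

**Hiding the bump.** Let $z=(t,u_1,\ldots,u_M)$ have independent components, with $t$ uniform on $\mathbb T^d$ and each $u_j$ uniform on $B$. Put $\Phi_0(z)=t$, and for $1\le j\le M$ let

$$\Phi_j(z)=\begin{cases}t,&t\notin B,\\u_j,&t\in B.\end{cases}$$

Each $\Phi_j(z)$ is uniform. We use $\Phi_0$ for the known-feature family, and the uniform prior on $\Phi_1,\ldots,\Phi_M$ for the bump.

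Let $\bar q(x)=\mathbb E\,q(x-u_1)\ge1/2$. Define a reference law $Q$ with the same law of $z$. Under $Q$, the pair $(x,y)$ has conditional density $\bar q(x)/2$ if $t\in B$, and $q(x-t)/2$ otherwise.

Fix $\bar g\in\{0,\bar g_h\}$. Under $\Phi_j$, the likelihood ratio of one observation with respect to $Q$ is $l_j=1$ if $t\notin B$, and

$$l_j=\frac{q(x-u_j)+y\bar g(u_j)}{\bar q(x)}\quad\text{if }t\in B.$$

Let $\mathcal L_j$ be its product over the sample. Under $Q$, conditionally on all values of $(t,x,y)$, the variables $\mathcal L_1,\ldots,\mathcal L_M$ are i.i.d. Their mean is one, because $\int_B\bar g=0$. The likelihood ratio of the mixture is $M^{-1}\sum_j\mathcal L_j$.

**Part (i).** By the conditional law of large numbers in $L_1$ and dominated convergence, $\mathbb E_Q|M^{-1}\sum_j\mathcal L_j-1|\to0$ as $M\to\infty$. For large $M$, both mixtures are within $1/4$ of $Q$, so the family is $h$-hard.

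For the oracle, use series regression on the coordinate $t$:

$$\hat g(z)=\sum_{|k|\le\Lambda}\Big(\frac1{n_1}\sum_if(\tilde x_i)e^{-2\pi\mathrm ik\cdot\tilde t_i}\Big)e^{2\pi\mathrm ik\cdot t},\qquad\Lambda=n_1^{1/(2r)}.$$

The basis is orthonormal under the law of $z$, and the coefficients are unbiased for those of $Ef$. Averaged over the GP draw, the variance is $O(\Lambda^d/n_1)$.

For the bias, compare $Ef$ with the Fourier truncation of $(q*f)(t)$. The $k$th Fourier coefficient of $q*f$ has variance $O((1+|k|)^{-2r})$. So the mean squared bias is at most

$$2\,\mathbb E\|\mu(\Phi_j(z))-\mu(t)\|^2+C\Lambda^{d-2r}\lesssim h^{d+2}+\Lambda^{d-2r}.$$

The total error is $O(h^{d+2}+n_1^{-(2r-d)/(2r)})$ for every $j\ge0$. It is at most $\xi^2$ when $h=c\xi^{2/(d+2)}$ with $c$ small.

**Part (ii).** If $a>1+d/2$, then $q\in H^1$, so $\|q(\cdot-u)-\bar q\|_{L_2}\lesssim h$ for $u\in B$. Thus

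$$\mathbb E_Q(l_j-1)^2\lesssim h^d(h^2+b^2)\lesssim h^{d+2}.$$

The $\chi^2$ divergence of either mixture from $Q$ is therefore at most $M^{-1}\exp(Cn_1h^{d+2})$. For $h=c(\log M/n_1)^{1/(d+2)}$ with $c$ small, this is at most $M^{-1/2}$. The two mixtures are then within $M^{-1/4}\le1/2$ in total variation. ∎

### C.3 Proof for Theorem 5.4

Part (i) follows from Theorem 5.2 and the Kolmogorov–Tikhomirov bound $\log M(h)\lesssim h^{-\kappa}$.

For part (ii), the known-feature bound applies with $z$ uniform and $\Phi(z)=(z_1,\ldots,z_d)$. It remains to hide the bump of Appendix C.2 at scale

$$h=n^{-1/(d+2+\kappa'-\epsilon)},\qquad\kappa'=\min\{\kappa,\kappa_*\}.$$

Put $\alpha=a-(d+\epsilon)/2>1$, so that $q\in H^\alpha$ and $b\lesssim h^\alpha$. Since $a>d+1$, we also have $q\in C^1$. Fix an integer $J>\kappa'/\epsilon$. Choose $\varphi$ orthogonal to all polynomials of degree at most $J\alpha$, for example a high derivative of a smooth bump.

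**Step 1: the prior.** With probability $1-h^d$, draw $z$ uniformly from the part of $[0,1/4]^D$ where $4(z_1,\ldots,z_d)\notin B$. On $[0,1/4]^D$, set $\Phi(z)=4(z_1,\ldots,z_d)$.

Spread the remaining mass uniformly over $K\asymp h^{-\kappa'}$ cubes of side $h^{1/\beta}$ in $[1/2,1]^D$, separated by at least twice their side length. They fit because $\kappa'\le D/\beta$. On cube $j$, set

$$\Phi(z)=h(\eta_j+u(z)).$$

Here $u(z)\in[0,1]^d$ lists the first $d$ coordinates after rescaling the cube to unit size. The shifts $\eta_j$ are independent and uniform on $[-1,1]^d$.

Smooth cutoffs with disjoint supports extend $\Phi$ to $[0,1]^D$. Each small piece has amplitude $O(h)$ and width of order $h^{1/\beta}$, so the $C^\beta$ norm is bounded by a constant.

Identify the torus with $[-1/2,1/2)^d$. The latent density at $t$ is

$$\mathbf 1\{t\notin B\}+K^{-1}\#\{j:\eta_j\in t/h-[0,1]^d\}.$$

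For $t\in B$, the second term has mean $2^{-d}$. By the Glivenko–Cantelli theorem for rectangles, the density takes values in $[2^{-d-1},2]$ with prior probability $1-o(1)$. Conditioning the prior on this event changes the data laws by $o(1)$, so we may analyze the unconditioned prior.

**Step 2: reduction to one cube.** Condition on the $2n$ instruments, whose law depends neither on the shifts nor on the hypothesis. Each cube has expected count $2nh^d/K\asymp h^{-2+\epsilon}$. By Chernoff's bound, with probability $1-o(1)$ every count is $O(h^{-2+\epsilon})$.

Observations outside the cubes have the same law under both hypotheses. Observations in different cubes are independent under the mixtures. Squared Hellinger distance is subadditive over products, so it suffices to show that each cube contributes $o(1/K)$, uniformly.

Fix a cube with $k$ observations, so that $kh^2\lesssim h^\epsilon$. Write $t_i=h(\eta+u_i)$. Let $Q$ now make the pairs $(x_i,y_i)$ independent with density $q(x)/2$, and define

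$$w_i=\frac{q(x_i-t_i)}{q(x_i)}-1,\qquad v_i=\frac{y_i\bar g_h(t_i)}{q(x_i)}.$$

For each $\eta$, these have mean zero under $Q$, with $|w_i|\lesssim h$ and $|v_i|\lesssim b$. The two mixture densities with respect to $Q$ are

$$p_0=\mathbb E_\eta\prod_i(1+w_i),\qquad p_1=\mathbb E_\eta\prod_i(1+w_i+v_i).$$

**Step 3: moment matching.** All norms in this step are in $L_2(Q)$. Expand

$$p_1-p_0=\sum_{T\ne\emptyset}\mathbb E_\eta\Big[\prod_{i\in T}v_i\prod_{i\notin T}(1+w_i)\Big].$$

The summands are orthogonal because of their factors $\prod_{i\in T}y_i$. Those with $|T|\ge2$ have total squared norm at most

$$e^{Ckh^2}\sum_{j\ge2}(Ckb^2)^j\lesssim k^2b^4.$$

For $T=\{i\}$, expand further into $\sum_{S\not\ni i}\mathbb E_\eta[v_iw_S]$, where $w_S=\prod_{l\in S}w_l$. These summands are also orthogonal, since each $w_l$ is centred. Those with $|S|>J$ have total squared norm $O(b^2(kh^2)^{J+1})$.

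Now let $|S|\le J$. By Parseval's identity and $q\in H^\alpha$, the map $t\mapsto q(\cdot-t)$ has a Taylor polynomial at zero, of degree less than $\alpha$, with $L_2$ remainder $O(|t|^\alpha)$. Substituting it into $w_l$ gives a polynomial $\tilde w_l$ in $\eta$, with coefficients depending on $x_l$, such that

$$\|w_l-\tilde w_l\|\lesssim h^\alpha,\qquad\|\tilde w_l\|\lesssim h.$$

The variable $\eta+u_i$ is uniform on a cube containing the support of $\varphi$. The vanishing moments of $\varphi$ therefore give $\mathbb E_\eta[v_i\tilde w_S]=0$. In particular, the term $S=\emptyset$ vanishes. For $1\le|S|\le J$, telescoping the product and using independence gives

$$\|\mathbb E_\eta[v_iw_S]\|=\|\mathbb E_\eta[v_i(w_S-\tilde w_S)]\|\lesssim b\,h^{\alpha+|S|-1}.$$

The squares sum over $S$ to $O(kb^2h^{2\alpha})$. Summing over $i$, and using $b\lesssim h^\alpha$ and $kb^2\lesssim1$, we obtain

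$$\|p_1-p_0\|^2\lesssim k^2b^2h^{2\alpha}+h^{\epsilon J}\lesssim h^{\kappa_*+\epsilon}+h^{\epsilon J}=o(1/K). \tag{9}$$

**Step 4: Hellinger distance.** Pointwise,

$$(\sqrt{p_1}-\sqrt{p_0})^2\le2(p_1-p_0)^2+\mathbf 1\{p_0<1/2\}.$$

Jensen's inequality gives $\log p_0\ge\sum_i\mathbb E_\eta w_i-Ckh^2$. Under $Q$, the summands are independent, centred and bounded by $Ch$. Hoeffding's inequality yields

$$Q(p_0<1/2)\le e^{-ch^{-\epsilon}}=o(1/K).$$

Together with (9), this shows that each cube contributes $o(1/K)$. The total variation distance between the two mixtures tends to zero, so the family is $h$-hard. ∎
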